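\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Posterior Simplex Theorems\\ via a Change of Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given several unlabeled mixtures of $K$ classes, one can train a classifier to tell which mixture an example came from. Suppose that the mixtures share their class-conditionals, are sampled equally often, and have a mixing matrix of full column rank. Bonnet-Guerrini et al.\ proved that the mixture posterior then lies in a $(K-1)$-simplex, and that the pooled class posterior is a linear function of it. If every class also has an anchor region, the law of the mixture posterior determines the simplex and, up to relabeling, the mixing matrix. We give a short, self-contained proof of these statements under the same assumptions. We factor the joint density of mixture, class and features once. Two marginals of this factorization show that the mixture posterior is the class posterior written in other linear coordinates. The geometric claims then become facts about the standard simplex.
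\end{abstract}

\section{Introduction}

Class labels are often expensive, while the origin of an example is usually recorded for free. If different sources contain the same classes in different proportions, the origin carries information about the class. For two classes and two sources, Classification without Labels (CWoLa)~\citep{cwola} makes this precise: an optimal score for the source is, up to orientation, an optimal score for the class.

Bonnet-Guerrini, Ioannou-Nikolaides, Petersen and Piuri~\citep{source} treat $K$ classes and $M$ mixtures. Their main result comes in three parts: the Posterior Simplex Theorem, Multiclass CWoLa Optimality, and Vertex Identifiability. All three assume shared class-conditionals, a mixing matrix of rank $K$, and uniform sampling of the mixtures. The third also assumes anchor regions. Their proof computes the mixture posterior as a ratio of sums and regroups it as a convex combination. A second computation identifies the weights of that combination, and the geometry is then checked in the space of mixture posteriors.

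We work with the joint density instead, before any sum is taken. The model draws a mixture, then a class, then the features. The same density can be read in the opposite order, and checking this takes one cancellation. Our contributions are as follows.
\begin{itemize}
\item We derive all three theorems of~\citep{source}, under their original assumptions, from this one identity and the injectivity of one matrix. The proof uses no lemma of~\citep{source} and no identifiability theorem.
\item As a by-product, with the other assumptions kept, we show that the support of the mixture posterior has the whole simplex as its convex hull exactly when each class posterior has essential supremum one.
\end{itemize}
The three theorems are not new, and the ideas we combine are credited in Sec.~\ref{sec:related}. What we offer is a shorter route to the complete statement.

\section{Related Work}
\label{sec:related}

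\textbf{Classification without Labels.}
The binary principle is due to Metodiev, Nachman and Thaler~\citep{cwola}. Lu et al.~\citep{lu} relate the mixture and class posteriors for two classes and many mixtures. Concurrently with~\citep{source}, de la Fuente and Thaler~\citep[Theorem~1]{demix} obtained the simplex and the recovery of the mixing matrix, also by regrouping a ratio of sums. Our last step, which recovers the mixing matrix from its row sums, is taken from these two papers.

\textbf{Latent label shift.}
Roberts, Mani, Garg and Lipton~\citep{lls} studied the same model in 2022. For their Lemma~1 they write the mixture posterior as an injective linear image of the class posterior. Their Theorem~2 gives identifiability for known $K$ under an anchor condition. Its proof discretizes the posterior along its atoms and applies a uniqueness theorem for topic models~\citep{huang}. They also point out that anchors map to the corners of a polytope.

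\textbf{Learning with class-conditional label noise.}
Our viewpoint is borrowed from this literature. There the noisy posterior is a square transition matrix applied to the clean posterior, and anchor points reveal that matrix~\citep{patrini}. Zhang, Niu and Sugiyama~\citep[Sec.~2]{zhang} picture the matrix as a linear map from the probability simplex onto a smaller one. Our Eq.~\eqref{eq:key} is the rectangular form of the familiar passage from contaminated samples to flipped labels; see~\citep[Sec.~2.1]{ksbs}.

\textbf{Separability and mutual contamination.}
Finding latent components as extreme points is the standard argument for separable matrix factorization~\citep{donoho,arora}. Irreducibility conditions, which are weaker than anchors, give identifiability for two classes~\citep{scott} and for any number of classes~\citep{ksbs}. Proposition~\ref{prop:sharp} expresses this known relaxation in terms of posteriors.

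\section{Multiclass CWoLa}
\label{sec:main}

Two questions organize this section. (Q1) \emph{How is the mixture posterior related to the class posterior?} (Q2) \emph{When can that relation be found without labels?}

\paragraph{Setup and Assumptions.}
An example has features $X\in\X$, a mixture identity $S\in\{1,\dots,M\}$ and a hidden class $Y\in\{1,\dots,K\}$. The row-stochastic matrix $\Pi$ has entries $\pi_{mk}=\Pp(Y=k\mid S=m)$. Densities on $\X$ refer to a fixed $\sigma$-finite measure, and $\mu_X$ is the law of $X$. The \emph{mixture posterior} is $g^\star_m(x)=\Pp(S=m\mid X=x)$. We write $\Delta^{K-1}=\conv\{e_1,\dots,e_K\}$ for the standard simplex.

The assumptions are those of~\citep{source}.
\textbf{(A1)}~\emph{Shared class-conditionals}: given $S=m$ and $Y=k$, the features have a density $p_k$ that does not depend on $m$.
\textbf{(A2)}~\emph{Full column rank}: $\rank\Pi=K$.
\textbf{(A3)}~\emph{Separability}: for each $k$ there is a set $\X_k$ with $\Pp(X\in\X_k\mid Y=k)>0$ on which $p_k$ is positive and all other $p_j$ vanish.
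\textbf{(A4)}~\emph{Uniform sampling}: $\Pp(S=m)=1/M$.

Define
\[
c_k=\sum_m\pi_{mk},\qquad
V=\Pi\diag(c)^{-1},\qquad
\mu(x)=\frac1M\sum_\ell c_\ell\,p_\ell(x),\qquad
\alpha_k(x)=\frac{c_k\,p_k(x)}{M\mu(x)}.
\]
Here $c_k>0$, since A2 excludes a zero column. Where $\mu(x)=0$ every $p_k(x)$ vanishes, and we set $\alpha(x)=e_1$. By construction, $\alpha(x)$ and the columns $v_1,\dots,v_K$ of $V$ are probability vectors. Let $\Sx=\conv\{v_1,\dots,v_K\}$. Let $G$ be the support of the law of $g^\star(X)$, that is, the smallest closed set of full probability.

\subsection{Posterior simplex geometry}

The next three statements are Theorems~1--3 of~\citep{source}, together with the consequences drawn from them there. The first two answer Q1 and the third answers Q2. They are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Posterior Simplex Theorem]
\label{thm:simplex}
Assume A1, A2 and A4. Then $\Pp(Y=k)=c_k/M$ and, for $\mu_X$-almost every $x$,
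\[
\Pp(Y=k\mid X=x)=\alpha_k(x),\qquad g^\star(x)=V\alpha(x)=\sum_k\alpha_k(x)\,v_k\in\Sx .
\]
The map $V:\Delta^{K-1}\to\Sx$ is an affine homeomorphism. In particular, the $v_k$ are affinely independent and $\Sx$ is a $(K-1)$-simplex in $\Delta^{M-1}$.
\end{theorem}

A posterior is defined only up to a null set. From here on we use the version $g^\star=V\alpha$, whose entire image lies in $\Sx$. For any other version, the pointwise statements below hold almost everywhere.

\begin{theorem}[Multiclass CWoLa Optimality]
\label{thm:optimal}
Assume A1, A2 and A4. The class posterior under the pooled prior $c/M$ is
\[
\alpha(x)=(V^\top V)^{-1}V^\top g^\star(x).
\]
Under any class prior $\rho$, the class posterior is the normalization of the vector $(\rho_k\alpha_k(x)/c_k)_k$. Hence $Y\perp X\mid g^\star(X)$, and a Bayes-optimal classifier of $Y$ can be written as a function of $g^\star(X)$.
\end{theorem}

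\begin{theorem}[Vertex Identifiability]
\label{thm:ident}
Assume A1--A4. Then (i) $g^\star=v_k$ on $\X_k$, and (ii) $\conv G=\Sx$. The extreme points of this hull are exactly $v_1,\dots,v_K$, and it is the smallest closed simplex containing $G$. Moreover, $c$ is the only solution of $Vc=\one_M$, and $\Pi=V\diag(c)$. Thus the law of $g^\star(X)$ determines $V$ and $\Pi$ up to a common permutation of their columns.
\end{theorem}

\textbf{Geometric Intuition.}
The proofs rest on the identity
\begin{equation}
\label{eq:key}
\underbrace{\tfrac1M\;\pi_{mk}\;p_k(x)}_{\text{draw $S$, then $Y$, then $X$}}
\;=\;
\underbrace{\mu(x)\;\alpha_k(x)\;V_{mk}}_{\text{draw $X$, then $Y$, then $S$}} .
\end{equation}
On the right, $S$ is a noisy label produced from $Y$ by the matrix $V$. A learner with true labels would see the cloud $\alpha(X)$ in the standard simplex, with the anchors at its corners. A learner with mixture identities sees the same cloud after the change of coordinates $e_k\mapsto v_k$.

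\subsection{Scope and limitations}

The results concern the exact posterior and give no finite-sample guarantee. At that level, the change of coordinates shows precisely how much of A3 the geometry needs. The proofs of Theorems~\ref{thm:simplex}--\ref{thm:ident} do not use this refinement.

\begin{proposition}[Exact vertex condition]
\label{prop:sharp}
Assume A1, A2 and A4. Then $\conv G=\Sx$ if and only if $\esssup\alpha_k(X)=1$ for every $k$.
\end{proposition}

For example, take $K=2$ with unit-variance Gaussian classes of means $1$ and $-1$, a standard irreducible pair~\citep{scott}. Both densities are positive everywhere, so A3 fails. Still $\alpha_1(x)/\alpha_2(x)=(c_1/c_2)e^{2x}$, so both essential suprema equal one and $\conv G=\Sx$. A failure of A3 therefore need not keep the support away from the vertices. This qualifies the second failure mode listed in~\citep[Sec.~3.2]{source}.

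\section{Comparison and analysis}

Table~\ref{tab:compare} shows what happens to each part of the original proof. The main saving is in the first two rows. Five displayed computations with sums and ratios are replaced by two marginals of Eq.~\eqref{eq:key}. We never form the ratio of mixture densities. The weights need no later interpretation, because they enter as the class posterior.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}p{0.22\linewidth}XX@{}}
\toprule
Claim & Proof in~\citep{source} & Proof here\\
\midrule
$g^\star=V\alpha$ & Bayes' rule; substitution and exchange of sums; recombination & Sum Eq.~\eqref{eq:key} over $k$\\
$\alpha$ is the class posterior & Pooled density; Bayes' rule again & Sum Eq.~\eqref{eq:key} over $m$\\
Simplex and decoder & An affine-dependence argument and a separate rank argument & $V$ is injective\\
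Hull and vertices & Containment; anchor mass summed over mixtures; extreme points from affine independence & Read off in $\Delta^{K-1}$, where no mixture appears, and apply $V$\\
Sufficiency and $\Pi$ & Reweighting; tower property; row sums & The same\\
\bottomrule
\end{tabularx}
\caption{The steps of the two proofs.}
\label{tab:compare}
\end{table}

The proof of~\citep[Theorem~1]{demix} also goes through the ratio and its regrouping, and that theorem does not include the sufficiency statement or the linear decoder. The argument of~\citep{lls} is the closest to ours in how it relates the two posteriors. For identifiability, however, it needs a discretization and an external uniqueness theorem, and we need neither. The recovery procedure of~\citep{ksbs} also supports finite-sample estimation. It is built on residue operators, which the population statements here do not require.

\section{Discussion and conclusion}

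Under A1, A2 and A4, the mixture posterior is an injective linear image of the class posterior. Under A3 as well, the class posterior reaches every corner of the standard simplex, so its image reveals the linear map up to relabeling. These two observations account for all three theorems. The proofs in~\citep{source,demix} are already elementary, and our improvement on them is one of economy rather than a new identifiability principle. A single factorization replaces the separate posterior computations, and a single map carries over the geometry.

\appendix

\section{Proofs for Sec.~\ref{sec:main}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:simplex} (Posterior Simplex Theorem)}

\begin{proof}
Since $\mu\alpha_k=c_kp_k/M$ and $V_{mk}=\pi_{mk}/c_k$, cancelling $c_k$ gives Eq.~\eqref{eq:key}:
\[
\tfrac1M\,\pi_{mk}\,p_k(x)=\mu(x)\,\alpha_k(x)\,V_{mk}.
\]
By A1 and A4, this is the density of $(S,Y,X)$. Summing over $m$ shows that $(Y,X)$ has density $\mu\alpha_k=(c_k/M)p_k$. So $X$ has density $\mu$, and $Y$ has prior $c/M$ and posterior $\alpha$. Summing over $k$ instead shows that $(S,X)$ has density $\mu\,(V\alpha)_m$. So $g^\star=V\alpha$ almost everywhere.

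By A2, the linear map $V=\Pi\diag(c)^{-1}$ is injective. Its columns are therefore linearly, hence affinely, independent, and it restricts to an affine homeomorphism from $\Delta^{K-1}$ onto $\Sx$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal} (Multiclass CWoLa Optimality)}

\begin{proof}
The injective matrix $V$ has the left inverse $(V^\top V)^{-1}V^\top$, which sends $g^\star=V\alpha$ to $\alpha$. Under a prior $\rho$, the pair $(Y,X)$ has density $\rho_kp_k=M\mu\cdot\rho_k\alpha_k/c_k$. Normalizing over $k$ gives the stated posterior. It is a function of $g^\star(X)$, so conditioning it on $g^\star(X)$ leaves it unchanged. That is, $\Pp(Y=k\mid g^\star(X))=\Pp(Y=k\mid X)$, which is the asserted conditional independence. Choosing the first largest coordinate of this posterior gives a Bayes-optimal classifier.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident} (Vertex Identifiability)}

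\begin{proof}
Let $H\subseteq\Delta^{K-1}$ be the support of the law of $\alpha(X)$. By A3, $\alpha=e_k$ on $\X_k$, a set of probability at least $\Pp(Y=k)\,\Pp(X\in\X_k\mid Y=k)>0$. Hence $H$ contains every $e_k$. So $\conv H=\Delta^{K-1}$, whose extreme points are $e_1,\dots,e_K$.

Now apply $V:\Delta^{K-1}\to\Sx$. It is a homeomorphism taking $\alpha(X)$ to $g^\star(X)$, so $VH=G$. It is also an affine bijection, so it preserves convex hulls and extreme points. Thus $g^\star=v_k$ on $\X_k$, and $\conv G=\Sx$ has extreme points $v_1,\dots,v_K$. Any simplex containing $G$ is convex and so contains $\Sx$.

Finally, $\Pi=V\diag(c)$ by definition, so $Vc=\Pi\one_K=\one_M$. Injectivity makes this solution unique. The law of $g^\star(X)$ therefore determines $G$, then the columns of $V$ up to order, then $c$ and $\Pi$ in the same order.
\end{proof}

\begin{remark}[Unequal sampling]
The extension to known frequencies $w_m=\Pp(S=m)>0$, mentioned in~\citep{source}, has the same proof. Define $c$ and $V$ from the rank-$K$ matrix $\diag(Mw)\Pi$ in place of $\Pi$. The left side of Eq.~\eqref{eq:key} becomes the new joint density $w_m\pi_{mk}p_k(x)$. Only the last paragraph changes, and it gives $Vc=Mw$ and $\Pi=\diag(Mw)^{-1}V\diag(c)$.
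\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp} (Exact vertex condition)}

\begin{proof}
The equality $VH=G$ did not use A3. Hence $\conv G=\Sx$ if and only if $\conv H=\Delta^{K-1}$. Since the $e_k$ are the extreme points of $\Delta^{K-1}$, this holds if and only if they all belong to $H$. For $a\in\Delta^{K-1}$ we have $\|a-e_k\|_1=2(1-a_k)$. So $e_k\in H$ means that $\Pp(\alpha_k(X)>1-\varepsilon)>0$ for every $\varepsilon>0$, that is, $\esssup\alpha_k(X)=1$.
\end{proof}

\end{document}
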